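# The higher-order Newton method of Ahmadi, Chaudhry, and Zhang without strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The $d$th-order Newton method of Ahmadi, Chaudhry, and Zhang adds to the Taylor expansion of $f:\mathbb R^n\to\mathbb R$ the least regularization that makes it SOS-convex. Its analysis relies on a positive definite Hessian. We ask what happens, for odd $d\ge3$, when $f$ is only convex. We prove that the regularization parameter is locally bounded for every convex analytic $f$ if and only if $n\le2$ or $d=3$. Next, we consider a minimizer $x^*$ near which $\nabla^2f(x)\succeq\mu\|x-x^*\|^{q-2}I$, with $q<d$ even. The method converges with order $d/(q-1)$ for all such $f$ if and only if $n\le2$, $q=2$, or $(n,q)=(3,4)$. In the other cases there are convex forms on which no odd order $d>q$ gives superlinear convergence. Finally, we show that the globally convergent version of the method has rate $O(k^{-d})$ when the parameter is bounded. For all $n\ge3$ and $d\ge5$, however, it can converge to a non-optimal point of a strictly convex problem from an open set of starting points.

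## 1 Introduction

Newton's method generally loses its superlinear convergence when the Hessian at the minimizer is singular. On $f(x)=x^4$, each step multiplies the error by $2/3$. Higher derivatives are especially useful for such problems, because they can restore superlinear convergence.

Ahmadi, Chaudhry, and Zhang [2] showed how to use derivatives of any order $d$ by means of semidefinite programming. Their method regularizes the Taylor expansion at $x$ until it is SOS-convex, and then minimizes it. Ter Voert and de Klerk [14] extended the method to constrained problems. For strongly convex $f$, they proved local convergence with order $d$, and global convergence of a variant for odd $d$.

Both analyses control the regularization parameter $t_d(x)$ through a positive lower bound on the Hessian. This leaves a natural question: *is strong convexity a convenience of the proofs, or does the SOS-convexity requirement make it necessary?* We show that the answer depends on the dimension and the order, and on whether the Hessian is locally a sum of squares.

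### 1.1 Previous research

Strong convexity is not needed if the model only has to be convex. Nesterov [12] showed that a fixed multiple of the Lipschitz constant of $\nabla^df$ convexifies the Taylor expansion of a convex $f$, and obtained the global rate $O(k^{-d})$. Doikov and Nesterov [8] proved local convergence with order $d/(q-1)$ for functions that are uniformly convex of degree $q<d+1$. Welzel, Liu, Hauser, and Cartis [15] extended this to adaptive regularization. These rates are our benchmarks.

For SOS-convex models, the bound on $t_d(x)$ in Lemma 3 of [2] blows up as the Hessian becomes singular. Zhu and Cartis [16] studied an adaptive version of the method that also applies to nonconvex functions. Cartis and Zhu [7] recently proved that a sufficiently regularized model with nonzero gradient can be minimized by a semidefinite program even if it is nonconvex. That result concerns a different certificate and does not bound $t_d$. To our knowledge, neither benchmark has been established or refuted for the method of [2] at singular Hessians.

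On the algebraic side, the dimensions and degrees in which convex forms are SOS-convex were determined by Ahmadi and Parrilo [3] and by Ahmadi, Blekherman, and Parrilo [1]. Points at which a nonnegative polynomial is not locally a sum of squares are known as bad points (see Benoist [4]). Nonnegative analytic germs in two variables are sums of squares by a theorem of Bochnak and Risler [5]. Quadratic forms over such rings were studied by Fernando [9] and by Fernando, Ruiz, and Scheiderer [10]. Lasserre and Netzer [11] obtained sums of squares by adding perturbations of sufficiently high degree. In our setting, the degree of the perturbation is prescribed.

### 1.2 Outline and contributions

Sections 2 and 3 contain the prerequisites and the method. In Section 4, we prove that a truncated sum of squares becomes a sum of squares after adding a controlled multiple of the next power of the norm (Theorem 4.1). This replaces the lower bound on the Hessian.

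In Section 5, we prove that $t_d$ is locally bounded for all convex analytic $f$ exactly when $n\le2$ or $d=3$ (Theorem 5.5). The failure for $(n,d)=(3,5)$ cannot come from a convex quartic form, since all ternary ones are SOS-convex. It requires a new example.

In Section 6, we study degenerate minimizers. We characterize when the parameter is bounded at every order (Theorem 6.3). When $f$ has a leading form whose Hessian is positive definite off the origin, convergence is superlinear exactly when that form is SOS-convex (Theorem 6.4). We then classify the dimensions and degrees in which the local benchmark is always attained (Theorem 6.5).

In Section 7, we recover the global benchmark when $t_d$ is bounded (Theorem 7.1), and construct problems on which the method stalls (Theorem 7.2). Section 8 treats structured objectives and other regularizations. We consider only odd $d$, as in the global analyses of [2, 14].

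## 2 Prerequisites

### 2.1 Taylor expansion

Let $T_{x,d}$ be the $d$th-order Taylor expansion of $f$ at $x$, and let $R_{x,d}:=f-T_{x,d}$. If $\nabla^df$ is $L$-Lipschitz on the segment $[x,y]$, then
$$\|\nabla^jR_{x,d}(y)\|\le\frac{L}{(d+1-j)!}\|y-x\|^{d+1-j},\qquad j=0,1,2.\tag{2.1}$$

### 2.2 SOS matrices and SOS-convex polynomials

A symmetric polynomial matrix $P(h)$ is *SOS* if $\langle P(h)y,y\rangle$ is a sum of squares of polynomials in $(h,y)$. Equivalently, $P=A^\top A$ for a polynomial matrix $A$ with any number of rows. A polynomial is *SOS-convex* if its Hessian is SOS. In bounded degree, these properties define closed convex cones. For odd $d\ge3$,
$$\nabla^2\|h\|^{d+1}-(d+1)\|h\|^{d-1}I=(d^2-1)\|h\|^{d-3}hh^\top\quad\text{is SOS.}\tag{2.2}$$

**Theorem 2.1** (see [10] and [6], respectively). *A polynomial matrix that is positive semidefinite everywhere is SOS if (a) it is univariate, or (b) it has size at most $2\times2$ and its entries are quadratic forms.*

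**Theorem 2.2** ([1, 3]). *Let $q\ge2$ be even. All convex forms of degree $q$ in $n$ variables are SOS-convex if and only if $n\le2$, $q=2$, or $(n,q)=(3,4)$.*

## 3 The method in the setting of a convex objective

Throughout, $d\ge3$ is odd, $f:\mathbb R^n\to\mathbb R$ is convex and smooth ($C^\infty$), and $C\subseteq\mathbb R^n$ is nonempty, closed, and convex. We minimize $f$ over $C$ and denote an optimal solution by $x^*$. Define
$$t_d(x):=\min\{t\ge0:\ y\mapsto T_{x,d}(y)+t\|y-x\|^{d+1}\text{ is SOS-convex}\},$$
with $t_d(x)=\infty$ if no such $t$ exists. For a fixed $M\ge0$, put
$$\sigma(x):=\max\Big\{\frac M{(d+1)!},\,t_d(x)\Big\},\qquad\psi_{x,d}(y):=T_{x,d}(y)+\sigma(x)\|y-x\|^{d+1}.$$

**Algorithm 3.1.** Given $x$, compute $t_d(x)$, let $x^+$ minimize $\psi_{x,d}$ over $C$, and continue from $x^+$.

The choice $M=0$ gives the basic method of [2, 14]. If $M$ bounds the Lipschitz constant of $\nabla^df$, we obtain the globally convergent method of Section 7 in [14]. When $C$ is given by SOS-convex inequalities, both steps are semidefinite programs.

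The following facts are proved in Section 5 of [14]. Their proofs only use positive definiteness near $x$.

**Lemma 3.2.** *Let $\nabla^2f(x)\succ0$. Then, for some $t>0$, the polynomial $T_{x,d}+t\|\cdot-x\|^{d+1}$ is interior to the cone of SOS-convex polynomials of degree at most $d+1$. Moreover, $t_d$ is continuous at $x$, and $x^+$ exists and is unique.*

## 4 Truncated sums of squares

For a polynomial or polynomial matrix $P$, let $[P]_{<j}$ be the sum of its terms of degree less than $j$ in $h$. Let $|P|$ be the Euclidean norm of its coefficient vector.

**Theorem 4.1.** *For all $n,m\ge1$ there is a constant $c$ with the following property. If $A(h)$ is a polynomial matrix in $h\in\mathbb R^n$ with $n$ columns and degree less than $2m$, then*
$$[A^\top A]_{<2m}+c\,|A|^2\|h\|^{2m}I\quad\text{is SOS.}$$

*Proof.* By summing over rows, we may assume that $A$ has one row. Put $a(h,y):=A(h)y$. All constants below depend only on $n$ and $m$.

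Consider the polynomials that are quadratic forms in $y$ and have degree at most $2m$ in $h$. Let $\Lambda$ be a linear functional on this space that is nonnegative on squares. Let $\tau>0$ satisfy $\tau^2\ge\Lambda(\|h\|^{2m}\|y\|^2)$. Since the SOS cone is closed, it suffices to prove, for all such $\Lambda$ and $\tau$, that
$$\Lambda([a^2]_{<2m})\ge-c\,\tau^2|a|^2.\tag{4.1}$$

Let $V$ be the space of polynomials that are linear forms in $y$ and have degree less than $m$ in $h$. Equip $V$ with the inner product
$$(v,w):=\Lambda(vw)+\tau^2\langle v,w\rangle,$$
where $\langle v,w\rangle$ is the inner product of coefficient vectors. Denote the resulting norm by $N$. Let $\mathcal E$ be the set of monomials $h^\alpha y_j$ with $|\alpha|=m$. Each $e\in\mathcal E$ satisfies $\Lambda(e^2)\le\tau^2$, so the Cauchy–Schwarz inequality gives
$$|\Lambda(ew)|\le\tau N(w)\qquad\text{for all }w\in V.\tag{4.2}$$

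Define commuting operators on $V$ by $S_iv:=[h_iv]_{<m}$. The difference $h_iv-S_iv$ is a combination of elements of $\mathcal E$ with coefficients bounded by $|v|\le N(v)/\tau$. Also, $\tau^2|\langle S_iv,w\rangle|\le N(v)N(w)$. Hence, by (4.2),
$$|(S_iv,w)-\Lambda(h_ivw)|\le c_1N(v)N(w).$$
The expression $\Lambda(h_ivw)$ is symmetric in $v$ and $w$. Therefore $\|S_i-S_i^*\|\le2c_1$, where adjoints and norms refer to $(\cdot,\cdot)$. Since $S_i$ is nilpotent, its Frobenius norm satisfies
$$\|S_i-S_i^*\|_F^2=2\|S_i\|_F^2-2\operatorname{tr}(S_i^2)=2\|S_i\|_F^2.$$
Thus $\|S_i\|\le c_2$, independently of $\Lambda$ and $\tau$. For a polynomial $b(h)$ of degree less than $m$, we have $[bv]_{<m}=b(S_1,\dots,S_n)v$, and so
$$N([bv]_{<m})\le c_3|b|N(v).\tag{4.3}$$

Now write $a=v+\sum_{e\in\mathcal E}e\,b_e(h)$, with $v\in V$, $\deg b_e<m$, and $|v|,|b_e|\le|a|$. Then
$$[a^2]_{<2m}=v^2+2\sum_{e\in\mathcal E}e\,[b_ev]_{<m}.$$
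By (4.2) and (4.3),
$$\Lambda([a^2]_{<2m})\ge N(v)^2-\tau^2|a|^2-2c_4\tau|a|N(v)\ge-(1+c_4^2)\tau^2|a|^2.$$
This proves (4.1). ∎

**Corollary 4.2.** *The value $t_d(x)$ is finite if and only if*
$$\nabla^2f(x+h)=A(h)^\top A(h)+O(\|h\|^{d-1})$$
*for a polynomial matrix $A$ of degree at most $d-2$. In that case, $t_d(x)\le c(n,d)|A|^2$.*

*In particular, $t_d$ is bounded on any open set on which $\nabla^2f=A^\top A$ for a smooth $A$ with bounded derivatives of orders $0,\dots,d-2$.*

*Proof.* Given $A$, we have $\nabla^2T_{x,d}(x+h)=[A^\top A]_{<d-1}$. Apply Theorem 4.1 with $2m=d-1$, and then (2.2). Conversely, if $t_d(x)$ is finite, then $\nabla^2\psi_{x,d}(x+h)$ is SOS and differs from $\nabla^2f(x+h)$ by $O(\|h\|^{d-1})$. For the last claim, use the Taylor expansion of $A$ at each point. ∎

## 5 Boundedness of the regularization parameter

### 5.1 Order three

**Lemma 5.1.** *The function $t_3$ is locally bounded. If $\nabla^3f$ is $L$-Lipschitz on $\mathbb R^n$, then $t_3\le nL/8$.*

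*Proof.* Put $H:=\nabla^2f(x)$ and $H_i:=\partial_i\nabla^2f(x)$. In the Lipschitz case, convexity and (2.1) give
$$P_i(s):=H+sH_i+\tfrac L2s^2I\succeq0\qquad\text{for all }s\in\mathbb R.$$
In general, the same holds with one constant $L$ for all $x$ in a given compact set: use (2.1) for $|s|\le1$, and take $L\ge2\|H_i\|$ for $|s|\ge1$. By Theorem 2.1(a),
$$\frac1n\sum_{i=1}^nP_i(nh_i)=\nabla^2T_{x,3}(x+h)+\frac{nL}2\|h\|^2I$$
is SOS. By (2.2), $t_3(x)\le nL/8$. ∎

### 5.2 Two variables

We need a matrix version of the theorem of Bochnak and Risler. We do not claim it as new (cf. [9, 10]). We include a proof, by the classical device of enlarging a lattice.

**Lemma 5.2.** *Let $H$ be a real analytic symmetric matrix of size $l\le2$ that is positive semidefinite near $0\in\mathbb R^2$. Then $H=A^\top A$ near $0$ for a real analytic matrix $A$.*

*Proof.* Let $\mathcal O:=\mathbb C\{x_1,x_2\}$ be the ring of convergent power series. It is a regular local ring of dimension two. Hence it has unique factorization, and the kernel of a map between finite free $\mathcal O$-modules is free. A bar denotes conjugation of coefficients, and $B^*:=\bar B^\top$.

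We first show that, if $g\in\mathcal O$ is nonnegative at real points and divisible by an irreducible $\pi$, then $\pi\bar\pi$ divides $g$. Since $g=\bar g$, this is clear unless $\bar\pi$ is associated to $\pi$. In that case, conjugation preserves the branch $\{\pi=0\}$. It lifts to an antiholomorphic involution of the Puiseux parameter, whose fixed points form an arc. So the branch contains nonzero real points tending to $0$. Write $g=\pi g_1$. At these points $g$ is minimal, so $0=\nabla g=g_1\nabla\pi$, while $\nabla\pi\ne0$. Hence $g_1$ vanishes on the branch, and $\pi$ divides $g_1$.

Next, let $H=H^*$ be a matrix over $\mathcal O$ that is positive semidefinite at real points, with $\det H\not\equiv0$. We prove that $H=B^*B$ by induction on the vanishing order of $\det H$. If this order is zero, take $B=H^{1/2}$. Otherwise, let $\pi$ be an irreducible factor of $\det H$, and put
$$E:=\{v\in\mathcal O^l:\ Hv\in\pi\mathcal O^l\}.$$
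This module is isomorphic to the kernel of $(v,w)\mapsto Hv-\pi w$, so it is free. It strictly contains $\pi\mathcal O^l$, because $H$ is singular over the domain $\mathcal O/(\pi)$. Let the columns of $U$ be a basis of $E$. Then $\pi I=UB_1$ for a square matrix $B_1$ whose determinant is not a unit.

For $v\in E$, the first step shows that $\pi\bar\pi$ divides $v^*Hv$. By polarization, $H_1:=U^*HU/(\pi\bar\pi)$ has entries in $\mathcal O$. It is positive semidefinite at real points, and $H=B_1^*H_1B_1$. The determinant of $H_1$ has smaller order, which completes the induction. For real $H$, obtain $A$ by stacking the real and imaginary parts of $B$.

Finally, suppose that $H\not\equiv0$ is real and $\det H\equiv0$. Unique factorization in $\mathbb R\{x_1,x_2\}$ gives $H=g\,vv^\top$, where $v$ has coprime analytic entries and $g\ge0$ is analytic. Apply the case $l=1$ to $g$. ∎

### 5.3 Three or more variables

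Substituting a nonlinear function for one variable of a quartic form adds a term to its Hessian. We show that this term can destroy the conclusion of Theorem 2.2 for ternary quartics.

Let $\beta:=3/(2+\sqrt2)$. For $(u,w)\in\mathbb R^2\times\mathbb R$, define
$$p(u,w):=u_1^4+6u_1^2u_2^2+u_2^4+\delta\|u\|^4+(5u_1^2+\beta u_2^2)w^2-\tfrac43u_1w^3+\tfrac{5-\varepsilon}{16}w^4,$$
$$\Gamma_\kappa(u,w):=\nabla^2p(u,w)+\kappa\,\frac{\partial_wp(u,w)}w\,e_3e_3^\top.$$
The entries of $\Gamma_\kappa$ are quadratic forms.

**Lemma 5.3.** *There exist $\varepsilon,\delta>0$ and $\kappa_0<1$ such that, for all $\kappa\in[\kappa_0,1]$,*

- *$\Gamma_\kappa(u,w)\succ0$ for all $(u,w)\ne0$,*
- *the matrix $u\mapsto\Gamma_\kappa(u,1)$ is not SOS.*

*Proof.* Both properties are open in $\kappa$, so we take $\kappa=1$. First let $\delta=0$. Put
$$F(u,v):=\langle\Gamma_1(u,1)(v,1),(v,1)\rangle,\qquad r_1:=\langle u,v\rangle+\tfrac12,\qquad r_2:=u_1v_2+u_2v_1.$$
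Differentiation gives
$$\begin{aligned}F={}&12\langle u,v\rangle^2+12r_2^2+20u_1^2+40u_1v_1+10v_1^2\\&+\beta(4u_2^2+8u_2v_2+2v_2^2)-12u_1-8v_1+5-\varepsilon.\end{aligned}$$
Since $12-4\sqrt2\beta=8\beta$, this can be written as
$$F+\varepsilon=12r_1^2+12r_2^2+2(3u_1+2v_1-1)^2+2(u_1+v_1)^2+2\beta(v_2-\sqrt2u_2)^2.\tag{5.1}$$
The last three squares vanish simultaneously exactly on the line $u=(1,s)$, $v=(-1,\sqrt2s)$. On this line,
$$r_1=\sqrt2s^2-\tfrac12,\qquad r_2=(\sqrt2-1)s.\tag{5.2}$$
Hence the right-hand side of (5.1) has no zero. It is also coercive: on a sublevel set, $u_1$, $v_1$, $v_2-\sqrt2u_2$, and $u_2v_2$ are bounded, and therefore so are $u_2$ and $v_2$. Choose $\varepsilon>0$ smaller than its minimum, so that $F>0$.

Suppose that $F=\|G\|^2$ for a vector $G$ of polynomials, necessarily of degree at most two. The quartic part of $F$ is $6(\xi_+^2+\xi_-^2)$, where
$$\xi_\pm:=(u_1\pm u_2)(v_1\pm v_2)=\langle u,v\rangle\pm r_2.$$
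In a sum of squares, the polynomials being squared have their exponents in half the Newton polytope of the sum [13]. Apply this to the quartic part, in the variables $u_1\pm u_2$ and $v_1\pm v_2$. It shows that the quadratic parts of the entries of $G$ are combinations of $\xi_+$ and $\xi_-$. Thus $G=r_1a_1+r_2a_2+\ell$, with constant vectors $a_i$ and an affine map $\ell$.

Comparing quartic terms gives $\|a_1\|^2=\|a_2\|^2=12$ and $\langle a_1,a_2\rangle=0$. Therefore
$$F-12r_1^2-12r_2^2=2r_1\langle a_1,\ell\rangle+2r_2\langle a_2,\ell\rangle+\|\ell\|^2.$$
The left-hand side has no cubic terms, and $\langle u,v\rangle$ and $r_2$ are coprime. Hence both $\langle a_i,\ell\rangle$ are constant. Average the identity over the two points of the line with $\sqrt2s^2=\frac12$. By (5.1) and (5.2), the left-hand side averages to $-\varepsilon$ and the right-hand side to a nonnegative number. So $F$ is not a sum of squares. By closedness, $\Gamma_1(\cdot,1)$ is not SOS for small $\delta>0$ either.

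Fix such a $\delta$, and let $(u,w)\ne0$ and $(v,b)\ne0$. If $wb\ne0$, then
$$\langle\Gamma_1(u,w)(v,b),(v,b)\rangle\ge w^2b^2F(u/w,v/b)>0.$$
If $wb=0$, the same quantity is at least
$$4\delta\|u\|^2\|v\|^2+w^2(10v_1^2+2\beta v_2^2)+b^2(20u_1^2+4\beta u_2^2)>0.\qquad∎$$

Fix these parameters and an even integer $\nu\ge4$ with $1-\frac3{2\nu}\ge\kappa_0$. Let $w$ be one of the two smooth functions
$$w(z)=z^\nu\qquad\text{or}\qquad w(z)=z^\nu e^{-\nu/z^2}\quad(w(0)=0).\tag{5.3}$$
For $n\ge3$ and $(u,z)\in\mathbb R^{n-1}\times\mathbb R$, define
$$g(u,z):=p(u_1,u_2,w(z))+\sum_{i=3}^{n-1}u_i^2.$$

**Lemma 5.4.** *The function $g$ is strictly convex, and $\nabla^2g\succ0$ wherever $z\ne0$. For every odd $d\ge5$, there is a $c>0$ such that the regularization parameter of $g$ satisfies*
$$t_d(0,z)\ge c\,w(z)^{5-d}\Big(\frac{w'(z)}{w(z)}\Big)^2\qquad\text{for all sufficiently small }z\ne0.$$

*Proof.* SOS-convexity is preserved by restriction to a subspace, so we may take $n=3$. Let $z\ne0$, and put $\kappa:=ww''/(w')^2$ and $D:=\operatorname{diag}(w,w,w/w')$. For the two choices in (5.3),
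$$\kappa=1-\frac1\nu\qquad\text{and}\qquad\kappa=1-\frac{z^4+6z^2}{\nu(z^2+2)^2},$$
respectively. In both cases $\kappa\in[\kappa_0,1]$. The chain rule gives
$$w^{-4}D\,\nabla^2g(wu,z)\,D=\Gamma_\kappa(u,1).\tag{5.4}$$
Hence $\nabla^2g\succ0$ off the plane $z=0$, and $g$ is convex by continuity. On that plane $g=p(\cdot,0)$ is strictly convex, so $g$ is strictly convex on every line.

Let $x=(0,z)$, and suppose that $t:=t_d(x)$ is finite. For fixed $z$, the matrix $\nabla^2g(\cdot,z)$ has degree two, so it equals $\nabla^2T_{x,d}(\cdot,z)$. By (5.4),
$$\Gamma_\kappa(u,1)+t\,w^{-4}D\,(\nabla^2\|\cdot\|^{d+1})(wu,0)\,D$$
is SOS in $u$. For small $z$ we have $\|D\|=|w/w'|$, so the second term has coefficients of size $O(t\,w^{d-5}(w/w')^2)$. By Lemma 5.3, the compact set $\{\Gamma_\kappa(\cdot,1):\kappa_0\le\kappa\le1\}$ has positive distance from the cone of SOS matrices of degree at most $d-1$. The bound follows. ∎

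We can now state the first classification.

**Theorem 5.5.** *Let $d\ge3$ be odd. The function $t_d$ is finite and locally bounded for every convex real analytic $f:\mathbb R^n\to\mathbb R$ if and only if $n\le2$ or $d=3$. In all other cases, this fails for a strictly convex polynomial.*

*Proof.* For $d=3$, use Lemma 5.1. For $n\le2$, use Lemma 5.2 and Corollary 4.2, adding a dummy variable if $n=1$. Otherwise, Lemma 5.4 with $w=z^\nu$ gives $t_d(0,z)\ge cz^{-2}$ for small $z\ne0$. ∎

## 6 Local convergence at a degenerate minimizer

In this section, all limits are taken as $x\to x^*$ with $x\ne x^*$. In the proofs we assume that $x^*=0$ and $f(0)=0$. Once $t_d$ is bounded, the order found by Doikov and Nesterov follows by a standard argument.

**Lemma 6.1** (cf. [8]). *Let $2\le q<d+1$ and $\gamma>0$. Assume that $f(y)-f(x^*)\ge\gamma\|y-x^*\|^q$ for all $y\in C$ near $x^*$, and that $t_d$ is bounded near $x^*$. Then $x^+$ exists for $x$ near $x^*$, and every choice of $x^+$ satisfies*
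$$\|x^+-x^*\|=O\big(\|x-x^*\|^{d/(q-1)}\big).\tag{6.1}$$

*Proof.* By (2.1), there is a $K>0$ such that $\|\nabla\psi_{x,d}(y)-\nabla f(y)\|\le K\|y-x\|^d$ for $x,y$ near $0$. Put $r:=\|x\|$, and define $\rho$ by $\gamma\rho^{q-1}=2K(2r)^d$. For small $r$ we have $\rho\le r$. Every $y\in C$ with $\|y\|=\rho$ then satisfies
$$\langle\nabla\psi_{x,d}(y),y\rangle\ge f(y)-K(2r)^d\rho\ge\tfrac12\gamma\rho^q>0.$$
By convexity, $\psi_{x,d}$ is strictly increasing along feasible rays from $0$ beyond radius $\rho$. So its minimum over $C$ is attained, and only in the ball of radius $\rho$. ∎

For the rest of this section, we replace strong convexity by the following condition.

**Assumption 6.2.** There are $\mu>0$ and an even $q\ge2$ such that $\nabla^2f(x)\succeq\mu\|x-x^*\|^{q-2}I$ for all $x$ near $x^*$.

This implies the growth condition of Lemma 6.1 with $\gamma=\mu/(q(q-1))$. By Lemma 3.2, $x^+$ is well defined for $x\ne x^*$ near $x^*$.

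**Theorem 6.3.** *Under Assumption 6.2, the following are equivalent.*

*(a) For every $N$, there is a polynomial matrix $A$ with $\nabla^2f(x^*+h)=A(h)^\top A(h)+O(\|h\|^N)$.*

*(b) For every odd $d\ge3$, the function $t_d$ is bounded near $x^*$.*

*They imply (6.1) for every odd $d>q$. If $C=\mathbb R^n$, they are also equivalent to:*

*(c) For every odd $d>q$, we have $\|\nabla f(x^+)\|=O(\|x-x^*\|^d)$.*

*Proof.* Corollary 4.2 shows that (b) implies (a), and Lemma 6.1 shows that (b) implies (6.1).

Assume (a). Fix $d$, and take $A$ for $N:=(d+1)q$. Put $G:=A^\top A$ and $E:=\nabla^2f-G$. Near $0$ we have $G\succeq\frac\mu2\|x\|^{q-2}I$. Hence the derivatives of order $j\le d$ of $G^{-1}$ are $O(\|x\|^{-(j+1)(q-2)})$, while those of $E$ are $O(\|x\|^{N-j})$. So $Y:=G^{-1}E$ and its derivatives up to order $d$ tend to zero as $x\to0$.

On a punctured neighborhood of $0$, define $W:=(I+Y)^{1/2}$ by the binomial series. Each $GY^j$ is symmetric, so $W^\top G=GW$. Therefore
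$$(AW)^\top(AW)=GW^2=\nabla^2f.$$
The matrix $AW$ has bounded derivatives up to order $d$. By Corollary 4.2, $t_d$ is bounded on the punctured neighborhood. By (a) and the same corollary, it is finite at $0$. This proves (b).

Now let $C=\mathbb R^n$ and $d>q$. Either of (b) and (c) gives $x^+=o(\|x\|)$. For (b), this is Lemma 6.1. For (c), it holds because convexity and the growth condition give $\|\nabla f(y)\|\ge\gamma\min\{\|y\|,r_0\}^{q-1}$ for some $r_0>0$. In both cases, $\|x^+-x\|/\|x\|\to1$. From $\nabla\psi_{x,d}(x^+)=0$ and (2.1), we obtain
$$\frac{\|\nabla f(x^+)\|}{\|x^+-x\|^d}=(d+1)\sigma(x)+O(1).$$
Thus (b) implies (c). Conversely, (c) implies that $t_d$ is bounded on a punctured neighborhood of $0$. By closedness of the SOS-convex cone, $t_d(0)$ is finite. As this holds for every odd $d>q$, Corollary 4.2 gives (a). ∎

The next result says that, when $f$ has a suitable leading form, one semidefinite feasibility problem decides whether convergence is superlinear. Its negative part adapts the classical observation that the lowest-degree part of a sum of squares is a sum of squares.

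**Theorem 6.4.** *Let $C=\mathbb R^n$ and $f(x^*+h)=f(x^*)+P(h)+O(\|h\|^{q+1})$, where $P$ is a form of degree $q$ with $\nabla^2P(h)\succ0$ for $h\ne0$. Let $d>q$ be odd.*

- *If $P$ is SOS-convex, then $\|x^+-x^*\|/\|x-x^*\|\to0$.*
- *Otherwise, $\liminf\|x^+-x^*\|/\|x-x^*\|>0$.*

*Proof.* It suffices to consider sequences $x_j\to0$ for which $\xi_j:=x_j/r_j$ converges to a unit vector $\xi$, where $r_j:=\|x_j\|$. The functions $r_j^{-q}f(r_j\,\cdot)$ converge to $P$ with all derivatives, uniformly on compact sets. Since $d\ge q$, their Taylor expansions $P_j:=r_j^{-q}T_{x_j,d}(r_j\,\cdot)$ at $\xi_j$ converge to $P$ coefficientwise. The point $u_j:=x_j^+/r_j$ minimizes the SOS-convex polynomial
$$P_j(u)+s_j\|u-\xi_j\|^{d+1},\qquad s_j:=\sigma(x_j)\,r_j^{d+1-q}.\tag{6.2}$$

Suppose that $P$ is SOS-convex. By Lemma 3.2, $P+s\|\cdot-\xi\|^{d+1}$ is interior to the SOS-convex cone for some $s>0$. By convexity of the cone, this holds for every $s>0$. Hence $t_d(x_j)r_j^{d+1-q}\to0$, and so $s_j\to0$. The convex polynomials (6.2) converge to $P$, whose unique minimizer is $0$. Therefore $u_j\to0$.

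Conversely, suppose that $u_j\to0$ along some sequence. Then $\nabla P_j(u_j)\to0$ and $\|u_j-\xi_j\|\to1$. The gradient of (6.2) vanishes at $u_j$, so $s_j\to0$. Thus $P$ is a limit of SOS-convex polynomials of bounded degree, and is itself SOS-convex. ∎

**Theorem 6.5.** *Let $q\ge2$ be even and $d>q$ odd. The estimate (6.1) holds for every problem in $n$ variables satisfying Assumption 6.2 if and only if $n\le2$, $q=2$, or $(n,q)=(3,4)$. In all other cases, there is a convex form of degree $q$ satisfying Assumption 6.2 on which the unconstrained method converges at best linearly, for every odd $d>q$.*

*Proof.* Outside the listed cases, Theorem 2.2 gives a convex form that is not SOS-convex. Add a small positive multiple of $\|x\|^q$. The result is still not SOS-convex, and Theorem 6.4 applies to it.

In the listed cases, we verify condition (a) of Theorem 6.3 for $H:=\nabla^2f$. If $H(0)\succ0$, and in particular if $q=2$, use the Taylor expansions of $H^{1/2}$. If $n\le2$, every Taylor expansion of $H$ of order at least $q$ is positive semidefinite near $0$, by Assumption 6.2. Apply Lemma 5.2 to these expansions.

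Let $(n,q)=(3,4)$, and let $l\ge1$ be the dimension of the kernel of $H(0)$. Choose orthonormal coordinates in which the last $l$ axes span this kernel. Block elimination gives $H=B^\top\operatorname{diag}(H_{11},S)B$ near $0$. Here $B$ is smooth, $H_{11}\succ0$, and the $l\times l$ Schur complement satisfies $S(0)=0$ and $S\succeq\mu\|x\|^2I$. Hence $S=S_2+O(\|x\|^3)$, where $S_2\succeq\mu\|x\|^2I$ has quadratic forms as entries.

For small $\eta>0$, the matrix $S_2-\eta\|x\|^2I$ is SOS. If $l\le2$, this is Theorem 2.1(b). If $l=3$, then $S_2=\nabla^2P$ for a ternary quartic form $P$. The form $P-\frac\eta4\|x\|^4$ is convex, and we apply Theorem 2.2 and (2.2).

By Taylor's formula with integral remainder,
$$S-S_2+\eta\|x\|^2I=(x\otimes I)^\top Q(x)(x\otimes I)$$
for a smooth symmetric $Q$ with $Q(0)=\eta I$. Using $Q^{1/2}$ and $H_{11}^{1/2}$, we obtain $H=A^\top A$ near $0$ with $A$ smooth. This gives (a). ∎

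In the negative cases, $T_{x,d}=f$ for every $x$. The Taylor expansion is thus exact and convex, and for $M=0$ the loss of superlinear convergence is due entirely to the SOS-convexity requirement.

## 7 Global convergence

With a bound on $t_d$, Nesterov's argument [12] applies.

**Theorem 7.1.** *Let $\nabla^df$ be $L$-Lipschitz on $C$, let $M\ge L$, and let $x_0\in C$. Assume that $K:=\{x\in C:f(x)\le f(x_0)\}$ is compact, with diameter $\Delta$. Assume also that $\bar\sigma:=\sup_K\sigma$ is finite, which holds if $d=3$, or if $n\le2$ and $f$ is analytic. Then the iterates of Algorithm 3.1 exist and satisfy*
$$f(x_k)-f(x^*)\le\Big(\bar\sigma+\frac L{(d+1)!}\Big)\frac{((d+1)\Delta)^{d+1}}{k^d}\qquad\text{for all }k\ge1.$$

*Proof.* The sufficient conditions come from Lemma 5.1 and Theorem 5.5. Put $\lambda:=\bar\sigma+L/(d+1)!$. For $x\in K$ and $y\in C$, (2.1) gives
$$f(y)\le\psi_{x,d}(y)\le f(y)+\lambda\|y-x\|^{d+1}.$$
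Hence $x^+$ exists and lies in $K$. Let $e_k:=f(x_k)-f(x^*)$. Comparing $x_{k+1}$ with $x_k+\alpha(x^*-x_k)$ gives
$$e_{k+1}\le(1-\alpha)e_k+\lambda(\alpha\Delta)^{d+1}\qquad\text{for all }\alpha\in[0,1].$$
Take $\alpha=(d+1)/(k+d+1)$, and put $a_k:=k(k+1)\cdots(k+d)$. Then
$$a_{k+1}e_{k+1}\le a_ke_k+\lambda((d+1)\Delta)^{d+1}.$$
Summing, and using $a_0=0$ and $a_k\ge k^{d+1}$, proves the claim. ∎

Without a bound on $t_d$, convergence itself can fail. The finite identification of active constraints, which is a benefit near $x^*$ in [14], then traps an open set of starting points.

**Theorem 7.2.** *Let $n\ge3$, let $d\ge5$ be odd, and let $C:=[0,1]^{n-1}\times[-1,1]$. There is a smooth strictly convex $f$ with $\nabla^2f(x^*)\succ0$ that has the following property. For every $M\ge0$, there is a nonempty open set of starting points in $C$ from which*

- *every iterate of Algorithm 3.1 is well defined and has a positive definite Hessian,*
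- *the iterates converge to a point that is not optimal.*

*If $d\ge7$, then $f$ can be taken to be a polynomial.*

*Proof.* In (5.3), take the first function if $d\ge7$ and the second if $d=5$. Define
$$f(u,z):=g(u,z)+\sum_{i=1}^{n-1}u_i-z.$$
Since $g$ is convex with $g(0)=0$ and $\nabla g(0)=0$, we have $f\ge0$ on $C\cap\{z\le0\}$. On the other hand, $f(0,z)<0$ for small $z>0$. So the optimal solution has $z>0$, and its Hessian is positive definite by Lemma 5.4.

Linear terms do not affect $t_d$. Hence Lemma 5.4 gives
$$t_d(0,z)\ge c|z|^{-(d+1)}\qquad\text{for small }z\ne0.\tag{7.1}$$
Indeed, for $d\ge7$ we have $\nu(d-5)+2\ge d+1$, and for $d=5$ we have $(w'/w)^2\ge z^{-6}$.

Let $Z:=\{(0,z):-\rho<z<0\}$ for a small $\rho>0$. Let $x=(0,z)\in Z$, and write $x^+=(u^+,z^+)$ and $h:=x^+-x$. The polynomials $T_{x,d}$ are uniformly Lipschitz on $C$, so $\psi_{x,d}(x^+)\le\psi_{x,d}(x)$ implies
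$$t_d(x)\|h\|^{d+1}\le T_{x,d}(x)-T_{x,d}(x^+)\le c'\|h\|.$$
By (7.1), $\|h\|=O(|z|^{1+1/d})$. In particular, $\nabla T_{x,d}(x^+)\to(1,\dots,1,-1)$ as $z\to0$. Choose $\rho$ so small that, for all $x\in Z$ and all $i$,
$$\|h\|<|z|,\qquad\partial_{u_i}T_{x,d}(x^+)>0,\qquad\partial_zT_{x,d}(x^+)<0.$$

The gradient of the regularization term at $x^+$ is a nonnegative multiple of $h$. Since $u^+\ge0$, it follows that $\partial_{u_i}\psi_{x,d}(x^+)>0$, and optimality forces $u^+=0$. If $z^+\le z$, then $\partial_z\psi_{x,d}(x^+)<0$, which contradicts optimality. Therefore $z<z^+<0$. Iterates starting in $Z$ thus remain in $Z$ and converge monotonically to a point with $z\le0$. This point is not optimal.

Finally, by Lemma 3.2 and compactness of $C$, both $x^+$ and $\nabla\psi_{x,d}(x^+)$ depend continuously on $x$ near each point of $Z$. The strict inequalities $\partial_{u_i}\psi_{x,d}(x^+)>0$ and $-\rho<z^+<0$ therefore hold on a neighborhood of $Z$. Every point of this neighborhood is mapped into $Z$ in one iteration. ∎

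The example can also be given a globally Lipschitz $\nabla^df$, as assumed in [14]. Let $\chi$ be smooth and compactly supported, with $\chi=1$ for $\|x\|^2\le n+2$. Let $\theta$ be smooth and convex, zero on $[0,n+1]$, and affine and strictly increasing on $[n+2,\infty)$. For large $\lambda$, the function $\chi f+\lambda\theta(\|x\|^2)$ is strictly convex, agrees with $f$ near $C$, and is quadratic outside a ball. Hence, for $n\ge3$ and $d\ge5$, strong convexity in the global convergence theorem of [14] cannot be weakened to strict convexity.

For $d=5$ our example is not analytic, and we make no claim about stalling for analytic $f$ at that order.

## 8 Generalized settings

### 8.1 Structured objectives

Corollary 4.2 also gives positive results in high dimension. Let
$$f(x)=f_0(x)+\sum_{i=1}^Nf_i(B_ix),$$
where $f_0$ is an SOS-convex polynomial of any degree, each $B_i$ has at most two rows, and each $f_i$ is convex and analytic. By Lemma 5.2, each summand has a Hessian that is locally of the form $A_i^\top A_i$ with $A_i$ analytic. Stacking these matrices shows that $t_d$ is locally bounded for all $n$ and all odd $d$.

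The hypothesis on $t_d$ in Lemma 6.1 and Theorem 7.1 is therefore automatic for such $f$. Examples are the logistic loss, the function $\|Bx-b\|_q^q$ for even $q$, and sums of convex analytic pairwise interactions.

### 8.2 Other regularizations

At points where the Hessian is not positive definite, Ahmadi, Chaudhry, and Zhang [2] add a quadratic term to the model. Such a term does not restore superlinear convergence. Consider any rule that, at each $x$, minimizes an SOS-convex model
$$T_{x,d}(y)+\eta\|y-x\|^2+\sigma\|y-x\|^{d+1},$$
where $\eta,\sigma\ge0$ may depend arbitrarily on $x$ and on earlier iterates. The gradients of both added terms are nonnegative multiples of $y-x$. In the last paragraph of the proof of Theorem 6.4, the condition $u_j\to0$ therefore forces both rescaled coefficients to tend to zero. So the second part of that theorem holds for every such rule.
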